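# Sample-Optimal Cooling and Heating of Unknown Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples of an unknown $d$-dimensional state $\rho$ are needed to output one copy of $\rho^\alpha/\operatorname{tr}(\rho^\alpha)$ to within trace distance $\varepsilon$. For a Gibbs state, this task divides the temperature by $\alpha$ without knowledge of the Hamiltonian.

- For $0<\alpha<1$, the answer is $\Theta(d^{1+1/\alpha}/\varepsilon^{1/\alpha})$.
- For $1<\alpha<2$, it is $\Theta(d^2/\varepsilon^{1/\alpha})$.
- For $\alpha\ge2$, integer or not, it is $\Theta(d^2/\varepsilon^{1-1/\alpha})$.

The first two lower bounds assume $\varepsilon\ge2^{-d}$, and otherwise lose a factor $\operatorname{polylog}(1/\varepsilon)$. The first two rates equal the bias terms of the Rényi entropy estimators of Chen and Wang (2026). Beyond order two, an obstruction caused by the unknown eigenbasis takes over. For every $\alpha>1$, our channel beats all measure-and-prepare protocols by a power of $1/\varepsilon$.

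## 1 Introduction

The power trace $F=\operatorname{tr}(\rho^\alpha)$ determines the Rényi and Tsallis entropies of a quantum state. Chen and Wang [CW26] estimate the Rényi entropy to additive error $\varepsilon$ from
$$O\!\left(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}+\frac{d^{1/\alpha-1}}{\varepsilon^2}\right)\quad(\alpha<1),\qquad O\!\left(\frac{d^{2}}{\varepsilon^{1/\alpha}}+\frac{d^{1-1/\alpha}}{\varepsilon^2}\right)\quad(\text{non-integer }\alpha>1)$$
samples, which is nearly optimal [Wan26]. In each bound, the first term pays for bias and the second for variance. For $\alpha>1$, the bias is reduced by combining several batches with coefficients of both signs.

Is the bias term alone the cost of a physical task? A natural candidate is to prepare the state that $F$ normalizes,
$$\rho_\alpha=\frac{\rho^\alpha}{\operatorname{tr}(\rho^\alpha)}.$$
The output of a channel is an average over its internal randomness, so one may hope to avoid the variance term. On the other hand, a channel cannot use negative coefficients.

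Let $\mathsf N_\alpha(d,\varepsilon)$ be the least $n$ for which some channel $\Lambda$ satisfies
$$\tfrac12\|\Lambda(\rho^{\otimes n})-\rho_\alpha\|_1\le\varepsilon\quad\text{for every $d$-dimensional state }\rho.$$
Several neighboring tasks have been studied.

- **Virtual cooling.** For integer $\alpha$, expectation values in $\rho_\alpha$ can be estimated without preparing it [CCL+19, HMO+21].
- **Purity amplification.** At $\alpha=\infty$ the target is the top eigenvector. Optimal protocols are known when there is a spectral gap [CEM99, LFI+24, LTHC26, SSW26].
- **Qubit conversion.** Optimal conversion rates are known between qubit states of prescribed purities and unknown direction [KM26].

Tomography gives a polynomial upper bound on $\mathsf N_\alpha$, but we are not aware of matching bounds at any finite order $\alpha\ne1$. We obtain them at every order.

**Theorem 1.1 (Optimal cooling and heating).** Fix $\alpha>0$ with $\alpha\ne1$. There is $\varepsilon_\alpha>0$ such that the following holds for $d\ge2$ and $0<\varepsilon\le\varepsilon_\alpha$, with constants depending only on $\alpha$.

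- If $0<\alpha<1$ and $\varepsilon\ge2^{-d}$, then $\mathsf N_\alpha(d,\varepsilon)=\Theta(d^{1+1/\alpha}/\varepsilon^{1/\alpha})$.
- If $1<\alpha<2$ and $\varepsilon\ge2^{-d}$, then $\mathsf N_\alpha(d,\varepsilon)=\Theta(d^2/\varepsilon^{1/\alpha})$.
- If $\alpha\ge2$, then $\mathsf N_\alpha(d,\varepsilon)=\Theta(d^2/\varepsilon^{1-1/\alpha})$.

For $\alpha<2$ and $\varepsilon<2^{-d}$, the upper bounds still hold and are tight up to a factor $\operatorname{polylog}(1/\varepsilon)$. In all upper bounds, $d$ can be replaced by any known bound on the rank of $\rho$.

Thus the bias terms are physically attainable exactly up to order two. Halving the temperature is the change with the mildest dependence on $\varepsilon$, and costs $\Theta(d^2/\sqrt\varepsilon)$ samples. Integer orders, which are easier for estimation, are no easier for preparation. We also show that measure-and-prepare protocols, including all those based on tomography, need $\Omega(d^2/\varepsilon)$ samples.

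**Table 1.** Estimation and preparation, in the ranges of Theorem 1.1.

| Order | Estimating the Rényi entropy | Preparing $\rho_\alpha$ (this work) |
|---|---|---|
| $0<\alpha<1$ | $\widetilde\Theta\big(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}+\frac{d^{1/\alpha-1}}{\varepsilon^2}\big)$ [CW26, Wan26] | $\Theta\big(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}\big)$ |
| $1<\alpha<2$ | $\widetilde\Theta\big(\frac{d^2}{\varepsilon^{1/\alpha}}+\frac{d^{1-1/\alpha}}{\varepsilon^2}\big)$ [CW26, Wan26] | $\Theta\big(\frac{d^2}{\varepsilon^{1/\alpha}}\big)$ |
| Non-integer $\alpha>2$ | $\widetilde\Theta\big(\frac{d^2}{\varepsilon^{1/\alpha}}+\frac{d^{1-1/\alpha}}{\varepsilon^2}\big)$ [CW26, Wan26] | $\Theta\big(\frac{d^2}{\varepsilon^{1-1/\alpha}}\big)$ |
| Integer $\alpha\ge2$ | $\Theta\big(\frac{d^{2-2/\alpha}}{\varepsilon^{2/\alpha}}+\frac{d^{1-1/\alpha}}{\varepsilon^2}\big)$ [AISW20] | $\Theta\big(\frac{d^2}{\varepsilon^{1-1/\alpha}}\big)$ |

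### 1.1 Techniques

**Notation and facts.** We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\alpha$ and other fixed constants. The positive and negative parts of $h$ are $h_\pm$. Divided differences are written $g[a,b]$, $g[a,b,c]$, and so on. Weak Schur sampling measures the Young diagram $\lambda$ in the decomposition $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes\mathrm{Sp}_\lambda$. Its projectors are denoted by $\Pi_\lambda$.

**Fact 1.2** ([OW17, Fact 1.15, Theorem 1.4, Proposition 2.2] and [Sch61]). Let $\rho$ have spectrum $p_1\ge\dots\ge p_d$. The diagram sampled from $\rho^{\otimes N}$ is distributed as the RSK shape of $N$ independent letters drawn from $p$. Its first row and first column give the lengths of the longest weakly increasing and strictly decreasing subsequences. Changing one letter changes each $\lambda_k$ by at most $2$, and $|\mathbb E\lambda_k-Np_k|\le2\sqrt N$.

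**The upper bounds.** Our channel samples $\lambda$, chooses a row, and outputs a system that carries the last box of that row. For a Poisson number of samples with mean $n$, the output weight on the $j$-th eigenvector is an expectation involving a shifted row length $Y$.

The main tool is an exact identity for $Y$ (Lemma 2.5), which for $d=1$ is the Stein identity of the Poisson law. It shows that $Y$ has mean $np_j$ and variance $dnp_j$. For $\alpha<1$, it then suffices to weight rows by $Y^\alpha$. For $\alpha>1$, the identity gives the leading bias explicitly. We subtract it and keep the positive part. The discarded negative part is what changes the exponent at $\alpha=2$.

**The lower bounds.** A second identity (Lemma 3.2) relates the weights that a covariant channel puts on different eigenspaces. It yields two obstructions. First, an eigenspace with eigenvalue $\kappa$ times the largest one can be forced to receive weight of order $\kappa d^2/n$, although its target weight is only $\kappa^\alpha$. Second, the ratio of two eigenvalues far below $d/n$ can hardly be changed at all.

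### 1.2 Related work

Covariant, permutation-invariant channels are classified in [MT25]. The box-removal channel comes from purity amplification [LFI+24, LTHC26]. Those works, and [Mar20] on coherence distillation, exhibit an unavoidable error of order $1/n$. Our first obstruction is a nonasymptotic version of that effect for large eigenspaces. An advantage over measure-and-prepare protocols is also known for purity amplification [LTHC26]. Hiding a hard instance in a block of small weight is a standard device, used for example in [Wan26].

The operator $X$ below appears in port-based teleportation [SSMH17], and the weights $w_i,v_k$ are those of the Perelomov–Popov measures [BG15]. The proof of Lemma 2.5 adapts the resolvent argument of [MP67], and we use the result as in the Stein–Chen method [Che75]. Bias correction under a positivity constraint has a classical precedent in Bernoulli factories [HNP11].

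For integer $\alpha$ and a known eigenbasis, one can draw $\alpha$ letters at a time and accept when they agree. The cost is then logarithmic in $1/\varepsilon$. The polynomial dependence at integer orders in Theorem 1.1 is therefore a quantum effect.

## 2 Upper Bounds

Define
$$(n_*,\gamma)=\begin{cases}(d^{1+1/\alpha},\ \alpha),&0<\alpha<1,\\ (d^2,\ \alpha),&1<\alpha\le2,\\ (d^2,\ \alpha/(\alpha-1)),&\alpha>2,\end{cases}\qquad \delta_n=\Big(\frac{n_*}{n}\Big)^\gamma .$$
In every case, $\gamma\le2$.

**Theorem 2.1.** For $0<\varepsilon\le1$, we have $\mathsf N_\alpha(d,\varepsilon)\lesssim n_*\varepsilon^{-1/\gamma}$. The same number of samples suffices for states of rank at most $d$ in any finite dimension.

### 2.1 The channel

Add a reference system $0$ to the $N$ input systems, and let
$$\Omega_{0a}=\sum_{j,k}|j\rangle\langle k|_0\otimes|j\rangle\langle k|_a,\qquad E_{jk}=\sum_{a=1}^N|j\rangle\langle k|_a,\qquad X=\sum_{a=1}^N\Omega_{0a}=\sum_{j,k}|j\rangle\langle k|\otimes E_{jk}.$$
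For a diagram $\lambda$ and $1\le i\le d$, put
$$\ell_i=\lambda_i+d-i,\qquad u_i=\ell_i+1,\qquad w_i=\frac{\dim V_{\lambda-e_i}}{\dim V_\lambda},\qquad v_i=\frac{\dim V_{\lambda+e_i}}{\dim V_\lambda}.$$
A weight that is not nonincreasing has dimension zero, and a last entry $-1$ is allowed. Thus $w_i>0$ exactly when $i=d$ or $\lambda_i>\lambda_{i+1}$.

Under $\overline U\otimes U^{\otimes N}$, Pieri's rule gives $\overline{\mathbb C^d}\otimes V_\lambda=\bigoplus_iV_{\lambda-e_i}$. Let $\Pi_{\lambda,i}$ be the projector onto $V_{\lambda-e_i}\otimes\mathrm{Sp}_\lambda$. To a real function $h(\lambda,y)$, associate the map
$$\Gamma_h(\tau)=\big(\operatorname{tr}_{1,\dots,N}[H(I\otimes\tau)]\big)^{\mathsf T},\qquad H=\sum_{\lambda,i}h(\lambda,\ell_i)\Pi_{\lambda,i}.$$

**Fact 2.2.**

1. We have $X=\sum_{\lambda,i}\ell_i\Pi_{\lambda,i}$ and $\operatorname{tr}_0\Pi_{\lambda,i}=w_i\Pi_\lambda$.
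2. We have $\sum_iw_i=\sum_kv_k=d$, and the following two functions are reciprocal:
$$1-\sum_i\frac{w_i}{z-\ell_i}=\prod_i\Big(1-\frac1{z-\ell_i}\Big),\qquad 1+\sum_k\frac{v_k}{z-u_k}=\prod_k\Big(1+\frac1{z-u_k}\Big).\tag{1}$$
3. The unitarily covariant, permutation-invariant, completely positive maps from $N$ systems to one are exactly the maps $\Gamma_h$ with $h\ge0$.

These facts are standard. The quadratic Casimir equals $c(\lambda)=\sum_k\lambda_k(\lambda_k+d+1-2k)$ on $V_\lambda$, so $2X$ equals $c(\lambda)+d-c(\lambda-e_i)=2\ell_i$ on $V_{\lambda-e_i}$. The partial trace follows from Schur's lemma. Equation (1) follows by comparing residues with Weyl's dimension formula. For part 3, $H$ is the transposed Choi matrix, and the decomposition under $U(d)\times S_N$ is multiplicity-free; see also [MT25].

**Lemma 2.3 (Box removal; cf. [LFI+24]).** Suppose that $w_i\ell_i>0$ and that weak Schur sampling has returned $\lambda$. Reset $\mathrm{Sp}_\lambda$ to a Young basis vector whose tableau has $N$ in row $i$, and output system $N$. This implements the map with $H=\Pi_{\lambda,i}/w_i$.

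*Proof.* The operation discards $\mathrm{Sp}_\lambda$, applies an equivariant isometry $\iota:V_\lambda\to V_{\lambda-e_i}\otimes\mathbb C^d$, and discards $V_{\lambda-e_i}$. Hence $H=\sum_b|\xi_b\rangle\langle\xi_b|\otimes I_{\mathrm{Sp}_\lambda}$, where $b$ runs over an orthonormal basis of $V_{\lambda-e_i}$ and $\xi_b=\sum_j|j\rangle\otimes\iota^\dagger|b,j\rangle$. The map $b\mapsto\xi_b$ is equivariant, so $H$ is proportional to $\Pi_{\lambda,i}$. Trace preservation fixes the factor. ∎

Let $f(t)=t^\alpha$. For the rest of this section, set
$$h(\lambda,y)=\begin{cases}y^\alpha,&\alpha<1,\\ y^\alpha-y\sum_kv_k\,f[y,y,u_k],&\alpha>1,\end{cases}\tag{2}$$
and
$$Z(\lambda)=\sum_iw_i\,h_+(\lambda,\ell_i),\qquad T(\lambda)=\begin{cases}Z(\lambda),&\alpha<1,\\ \sum_k(\lambda_k+d)^\alpha,&\alpha>1.\end{cases}$$
The constants $C_0$ and $1\le K\le K'$ below depend only on $\alpha$ and are fixed in Section 2.2.

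> **Algorithm 1:** $\mathsf{PowerState}(\rho,d,\alpha,\varepsilon)$
>
> 1. Set $n=K'n_*\varepsilon^{-1/\gamma}$ and $m=\lfloor\sqrt{n/(Kn_*)}\rfloor$.
> 2. Apply weak Schur sampling to $\mathrm{Poi}(n)$ samples, and set $\widehat F=T(\lambda)/n^\alpha$.
> 3. For $t=1,\dots,m$:
>    - Set $n_t=n/t^2$ and $M_t=4C_0n_t^\alpha\widehat F$.
>    - Apply weak Schur sampling to $\mathrm{Poi}(n_t)$ fresh samples, obtaining $\lambda$.
>    - If $0<Z(\lambda)\le M_t$, accept with probability $Z(\lambda)/M_t$.
>    - On acceptance, choose row $i$ with probability $w_ih_+(\lambda,\ell_i)/Z(\lambda)$, and return the output of Lemma 2.3.
> 4. If no round accepts, or if more than $6n$ samples would be needed, return a fixed state.

Since $h(\lambda,0)=0$, every chosen row satisfies the hypothesis of Lemma 2.3.

### 2.2 Main proof

**Lemma 2.4 (One-batch estimates).** There is a constant $C_0$ with $Z\le C_0T$. Moreover, if $n\ge n_*$, $N\sim\mathrm{Poi}(n)$ and $G=n^\alpha F$, then
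$$\big\|\mathbb E_N\Gamma_{h_+}(\rho^{\otimes N})-n^\alpha\rho^\alpha\big\|_1\lesssim\delta_nG,\tag{3}$$
$$\mathbb E\big[(1+T/G)\,\mathbf 1\{T/G\notin[1/2,2]\}\big]\lesssim\delta_n.\tag{4}$$

We prove this lemma in Section 2.3.

*Proof of Theorem 2.1.* The sum of all batch sizes is Poisson with mean at most $3n$. It exceeds $6n$ with probability at most $(e/4)^{3n}\lesssim\delta_n$, so we may ignore the cap. By (4), $\widehat F\in[F/2,2F]$ except with probability $O(\delta_n)$. Fix such a value of $\widehat F$, and put $a=F/(4C_0\widehat F)\ge1/(8C_0)$.

Let $\sigma_t$ be the subnormalized state produced by round $t$, given that the round is reached. Then $M_t\sigma_t$ equals $\mathbb E_N\Gamma_{h_+}(\rho^{\otimes N})$, for $N\sim\mathrm{Poi}(n_t)$, minus a positive operator of trace $\mathbb E[Z\mathbf 1\{Z>M_t\}]$. The event $Z>M_t$ forces $T>2n_t^\alpha F$. Therefore (3) and (4) give
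$$\|\sigma_t-a\rho_\alpha\|_1\lesssim\delta_{n_t}=t^{2\gamma}\delta_n\le K^{-\gamma}.$$
Choose $K$ large enough that $\operatorname{tr}\sigma_t\ge a/2$ for all $t\le m$.

Round $t$ is then reached with probability at most $(1-a/2)^{t-1}$. The output consequently has the form $b\rho_\alpha+\Delta$, where
$$\|\Delta\|_1\lesssim\sum_{t\ge1}(1-a/2)^{t-1}t^{2\gamma}\delta_n+(1-a/2)^m\lesssim\delta_n .$$
Taking traces gives $|1-b|\le\|\Delta\|_1$. The total error is $O(\delta_n)$, which is at most $\varepsilon$ for large $K'$.

Finally, weak Schur sampling and the reset in Lemma 2.3 have Kraus operators that are linear combinations of permutations. They can be applied in any ambient dimension. On a state supported in a $d$-dimensional subspace, they act exactly as above. This proves the statement about rank. ∎

### 2.3 Proof of the one-batch estimates

By covariance, assume that $\rho=\operatorname{diag}(p)$ with $p$ sorted, and put $x_j=np_j$. Let $\mathbb E_j$ refer to the following experiment: draw $N\sim\mathrm{Poi}(n)$, measure $\{\Pi_{\lambda,i}\}$ on $|j\rangle\langle j|\otimes\rho^{\otimes N}$, and set $Y=\ell_i$.

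The law of $\lambda$ does not depend on $j$. Covariance under diagonal unitaries and Fact 2.2 give
$$\mathbb E_N\Gamma_g(\rho^{\otimes N})=\operatorname{diag}\big(\mathbb E_jg(\lambda,Y)\big)_j,\qquad\sum_j\mathbb E_j[g(\lambda,Y)\mid\lambda]=\sum_iw_i\,g(\lambda,\ell_i).\tag{5}$$
The Stein identity, proved in Lemma 2.5, reads
$$\mathbb E_j[(Y-x_j)g(Y)]=x_j\,\mathbb E_j\sum_kv_k\,g[Y,u_k].\tag{6}$$
Taking $g=1$ and $g(y)=y-x_j$ gives
$$\mathbb E_jY=x_j,\qquad\mathbb E_j(Y-x_j)^2=dx_j.\tag{7}$$
If $x_j=0$, then $Y=0$ almost surely and the index $j$ contributes no error. We consider only $x_j>0$ below.

#### 2.3.1 The case of $0<\alpha<1$

For $t>0$, convexity of $t^{\alpha-1}$ gives
$$t^\alpha\ge t\big(1+(\alpha-1)(t-1)\big)=1+\alpha(t-1)-(1-\alpha)(t-1)^2,$$
and this also holds at $t=0$. Together with Jensen's inequality and (7), it yields
$$0\le x_j^\alpha-\mathbb E_jY^\alpha\le\min\{x_j^\alpha,\ dx_j^{\alpha-1}\}\le d^\alpha .$$
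Since $F\ge1$, we have $d^{1+\alpha}\le\delta_nG$. Summing over $j$ proves (3).

By (5), $T=\sum_j\mathbb E_j[Y^\alpha\mid\lambda]$. Using $|y^\alpha-x^\alpha|\le|y-x|^\alpha$, then (7) and Cauchy–Schwarz, we obtain
$$\|T-G\|_{L^2}\le\sum_j\big(\mathbb E_j|Y-x_j|^{2\alpha}\big)^{1/2}\le\sum_j(dx_j)^{\alpha/2}\le\sqrt{d^{1+\alpha}G}.$$
Thus $\mathbb E(T/G-1)^2\le\delta_n$, which implies (4). Here $C_0=1$.

#### 2.3.2 The case of $\alpha>1$

Put
$$\eta=\frac{d^2}n,\qquad s=\Big(\frac Gd\Big)^{1/\alpha},\qquad S=\Big(\frac Td\Big)^{1/\alpha}.$$
The power-mean inequality gives $s\ge n/d$, so $d/s\le\eta\le1$. It also gives $\sum_jx_j^q\le ds^q$ for $0<q\le\alpha$. Lemma 2.8 shows that
$$\sum_iw_i\ell_i^q+\sum_kv_ku_k^q\lesssim dS^q\qquad(0<q\le\alpha),\tag{8}$$
and that, for all fixed $q,c>0$,
$$\mathbb ES^q\lesssim s^q,\qquad\mathbb E\big[(1+S/s)^q\,\mathbf 1\{|S-s|>cs\}\big]\lesssim\eta^2.\tag{9}$$

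Convexity of $f$ gives $h_+\le y^\alpha$, so (8) implies $Z\le C_0T$. Since $\eta^2\le\delta_n$, (9) implies (4). To prove (3), it remains to bound $\sum_j\mathbb E_jh_-$ and $\sum_j|\mathbb E_jh-x_j^\alpha|$.

**Negative part.** If $\alpha\le2$, Lemma 2.7(1) gives $h\ge y^\alpha-O(dy^{\alpha-1})$. Hence $h_-\lesssim d^\alpha$, and the sum over $j$ is $O(d^{1+\alpha})=O(G\eta^\alpha)$.

If $\alpha>2$, the same lemma and (8) give
$$h\ge y^\alpha-O(dy^{\alpha-1})-O(dS^{\alpha-2}y).$$
Minimizing over $y$ and using $S\ge d$, we find $h_-\lesssim(dS^{\alpha-2})^{\alpha/(\alpha-1)}$. By (9),
$$\sum_j\mathbb E_jh_-\lesssim d\,(ds^{\alpha-2})^{\alpha/(\alpha-1)}=G\,(d/s)^{\alpha/(\alpha-1)}\le G\delta_n .$$

**Bias.** Fix $j$, write $x=x_j$, and define
$$\phi(y,u)=yf[y,y,u]-xf[x,y,u],\qquad\psi(u)=\partial_y\phi(x,u),\qquad r(y,u)=\phi(y,u)-(y-x)\psi(u).\tag{10}$$
Applying (6) with $g(y)=f[x,y]$ gives $\mathbb E_jY^\alpha-x^\alpha=x\,\mathbb E_j\sum_kv_kf[x,Y,u_k]$. Therefore
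$$x^\alpha-\mathbb E_jh=\underbrace{\mathbb E_j\Big[(Y-x)\sum_kv_k\psi(u_k)\Big]}_{L_j}+\underbrace{\mathbb E_j\sum_kv_k\,r(Y,u_k)}_{R_j}.$$

*Suppose that $1<\alpha\le2$.* Lemmas 2.6 and 2.7, together with (7), give
$$|L_j|\lesssim dx^{\alpha-2},\qquad|R_j|\lesssim d^2x^{\alpha-2}.$$
For $x\ge d$, both are $O(d^\alpha)$. For $x<d$, the bias is $O(d^\alpha)$ directly, because $|h|\lesssim y^\alpha+d^\alpha$ and $\mathbb E_jY^2\le2d^2$. The total bias is thus $O(d^{1+\alpha})=O(G\delta_n)$.

*Suppose that $\alpha>2$.* Lemmas 2.6 and 2.7 give $|L_j|\lesssim d\,\mathbb E(x_j+\lambda_1+d)^{\alpha-2}$. Since $\lambda_1+d\le d^{1/\alpha}S$, we get
$$\sum_j|L_j|\lesssim d^3s^{\alpha-2}.$$
By Lemma 2.7(3) and (8),
$$|R_j|\lesssim d\,\mathbb E_j\big[(Y-x)^2(x+Y)^{\alpha-3}\big]+d\,\mathbb E_j\Big[\frac{(Y-x)^2}{x+Y}S^{\alpha-2}\Big].\tag{11}$$

For the first term, apply (6) with $g(y)=(y-x)(x+y)^{\alpha-3}$. We have $x|g'(y)|\lesssim(x+y)^{\alpha-2}$, and hence $x|g[y,u]|\lesssim(x+y+u)^{\alpha-2}$. The term is therefore at most a constant times
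$$d^2\,\mathbb E_j\big[x^{\alpha-2}+Y^{\alpha-2}+S^{\alpha-2}\big].$$
By (5), (8) and (9), its sum over $j$ is $O(d^3s^{\alpha-2})$.

For the second term of (11), the event $S\le2s$ contributes $O(d^3s^{\alpha-2})$ in total, by (7). On the complementary event, bound the fraction by $x_j+Y$. By (5), (8) and (9), the total contribution is at most a constant times
$$d^2\,\mathbb E\big[S^{\alpha-1}\mathbf 1\{S>2s\}\big]\lesssim d^2s^{\alpha-1}\eta^2\le G\eta^2 .$$
Finally, $d^3s^{\alpha-2}=G(d/s)^2\le G\eta^2\le G\delta_n$. This proves (3) and completes the proof of Lemma 2.4. ∎

### 2.4 Technical lemmas

#### 2.4.1 The Stein identity

**Lemma 2.5.** Equation (6) holds for every function $g$ of polynomial growth on the nonnegative integers.

*Proof.* If $w_i>0$, then $\ell_i\ne u_k$ for all $k$. The divided differences in (6) therefore involve only values of $g$.

Fix $N$ and a nonreal $z$. Put
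$$\Omega=\Omega_{0,N+1},\qquad X'=X+\Omega,\qquad R=(z-X)^{-1},\qquad R'=(z-X')^{-1}.$$
We have $R'=R+R\Omega R'$ and $\Omega R\Omega=(\operatorname{tr}_0R)\,\Omega$. Hence
$$\Omega R'=\Omega\,(1-\operatorname{tr}_0R)^{-1}R .$$
By Fact 2.2, $(1-\operatorname{tr}_0R)^{-1}$ acts on the range of $\Pi_\lambda$ as the scalar $1+\sum_kv_k/(z-u_k)$.

Now use permutation symmetry and $\operatorname{tr}_{N+1}(\rho_{N+1}\Omega)=\rho^{\mathsf T}$. They give
$$\operatorname{tr}\big[(|j\rangle\langle j|\otimes\rho^{\otimes(N+1)})X'R'\big]=(N+1)p_j\operatorname{tr}\big[(|j\rangle\langle j|\otimes\rho^{\otimes N})(1-\operatorname{tr}_0R)^{-1}R\big].$$
For $g(y)=1/(z-y)$, we have $g[y,u]=g(y)g(u)$. Writing $\mathbb E_j^{(N)}$ for the experiment with exactly $N$ samples, the last display becomes
$$\mathbb E_j^{(N+1)}[Yg(Y)]=(N+1)p_j\,\mathbb E_j^{(N)}\Big[g(Y)+\sum_kv_k\,g[Y,u_k]\Big].$$
Only finitely many values of $g$ occur here. On a finite set, the functions $1/(z-y)$ span all functions, so the identity holds for every $g$.

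Average over $N$, using $(N+1)\Pr[N+1]=n\Pr[N]$ and the fact that $Y=0$ when $N=0$. This gives (6). ∎

**Lemma 2.6.** Let $\psi\in C^1([0,\infty))$ have polynomial growth, and put $\Psi(\lambda)=\sum_kv_k\psi(u_k)$. Then
$$\big|\mathbb E_j[(Y-x_j)\Psi(\lambda)]\big|\le(d+1)\,x_j\,\mathbb E\max_{[0,\lambda_1+d+1]}|\psi'| .$$

*Proof.* The $(j,j)$ block of $X$ is $E_{jj}$. Permutation symmetry and the same shift of the Poisson variable therefore give
$$\mathbb E_j[Y\Psi(\lambda)]=x_j\,\mathbb E\Psi(\lambda^+),$$
where $\lambda^+$ is sampled from $\rho^{\otimes N}\otimes|j\rangle\langle j|$. This measurement commutes with weak Schur sampling of the first $N$ systems, and the two outcomes satisfy $\lambda^+=\lambda+e_k$ for some $k$. It suffices to bound $\Psi(\lambda+e_k)-\Psi(\lambda)$.

Let $B_\lambda(z)$ be the second function in (1). Its product form gives
$$B_{\lambda+e_k}(z)-B_\lambda(z)=\frac{B_\lambda(z)}{(z-u_k+1)(z-u_k-1)}.$$
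Multiply by a polynomial that agrees with $\psi$ to first order at all poles, and sum the residues. We obtain
$$\Psi(\lambda+e_k)-\Psi(\lambda)=\psi[u_k-1,u_k+1]+\sum_lv_l\,\psi[u_k-1,u_k+1,u_l].$$
Since $\psi[a-1,a+1,u]=\frac12(\psi[a+1,u]-\psi[a-1,u])$, every divided difference on the right is bounded by $\max|\psi'|$ over the stated interval. The claim follows from $\sum_lv_l=d$. ∎

#### 2.4.2 Divided differences

**Lemma 2.7.** Let $\alpha>1$, $x>0$, $y\ge0$ and $u>0$. With the notation of (10):

1. $0\le f[a,b,c]\lesssim(a+b+c)^{\alpha-2}$ for $a,b,c\ge0$ not all zero.
2. $\psi$ extends to a function in $C^1([0,\infty))$, and $|\psi'(u)|\lesssim(x+u)^{\alpha-2}/x$.
3. $|r(y,u)|\lesssim\dfrac{(y-x)^2}{x+y}\,W$, where $W=x^{\alpha-2}$ if $\alpha\le2$, and $W=(x+y+u)^{\alpha-2}$ if $\alpha>2$.

*Proof.* The Hermite–Genocchi formula gives
$$f[a,b,c]=\binom\alpha2\,\mathbb E(t_0a+t_1b+t_2c)^{\alpha-2},$$
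with $(t_0,t_1,t_2)$ uniform on the simplex. Part 1 is immediate for $\alpha\ge2$. For $\alpha<2$, keep only the largest node and use $\mathbb Et_0^{\alpha-2}<\infty$. Each differentiation in a node $a>0$ contributes a constant times $t_0/(t_0a+t_1b+t_2c)\le1/a$. Hence, for fixed $k,l$ and $a,b>0$,
$$|\partial_a^k\partial_b^lf[a,b,c]|\lesssim a^{-k}b^{-l}(a+b+c)^{\alpha-2}.\tag{12}$$

We have $\psi(u)=f[x,x,u]+xf[x,x,x,u]$, so $|\psi(u)|\lesssim(x+u)^{\alpha-2}$. With $z_t=tx+(1-t)u$, the Hermite–Genocchi formula also gives
$$\psi'(u)=\int_0^1t(1-t)f'''(z_t)\,dt+\frac x2\int_0^1t^2(1-t)f''''(z_t)\,dt .$$
Since $t/z_t\le1/x$, we get $|\psi'(u)|\lesssim x^{-1}\int_0^1z_t^{\alpha-2}dt\lesssim(x+u)^{\alpha-2}/x$. Dominated convergence gives continuity at $u=0$. This proves part 2.

For part 3, note that $\phi(x,u)=0$. On $x/2\le y\le2x$, (12) gives $|\partial_y^2\phi|\lesssim(x+u)^{\alpha-2}/x$, and Taylor's theorem applies.

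Outside this interval, $|y-x|\ge(x+y)/3$. The function $t\mapsto t(t+u)^{\alpha-2}$ is increasing, so part 1 gives $|\phi|\lesssim(x+y)(x+y+u)^{\alpha-2}$. Both $|\phi|$ and $|(y-x)\psi|$ are therefore $O((x+y)W)$, as required. ∎

#### 2.4.3 Moments of the diagram

**Lemma 2.8.** For $\alpha>1$, inequality (8) holds for every diagram, and (9) holds whenever $n\ge d^2$.

*Proof.* Let $g(t)=(t+d)^\alpha$. Expanding the products in (1) and taking residues gives
$$\sum_kv_kg(u_k)=\sum_{\emptyset\ne A\subseteq[d]}g[(u_k)_{k\in A}],\qquad\sum_iw_ig(\ell_i)=\sum_{\emptyset\ne A\subseteq[d]}(-1)^{|A|-1}g[(\ell_i)_{i\in A}].$$
If $|A|=l+1$, the mean value theorem bounds either divided difference by $|\binom\alpha l|\,d^{-l}\max_{k\in A}g(u_k)$. At most $d^l/l!$ sets of this size contain a given $k$. Both sums are thus at most
$$\sum_{l\ge0}\frac{|\binom\alpha l|}{l!}\sum_k(\lambda_k+2d)^\alpha\lesssim T.$$
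This is (8) for $q=\alpha$. Jensen's inequality gives the smaller exponents.

Fact 1.2, the bounded differences inequality and the Poisson moment bounds give $\|\lambda_k-x_k\|_{L^q}\lesssim\sqrt n$ for every fixed $q$. Also,
$$|S-s|\le d+\Big(\frac1d\sum_k|\lambda_k-x_k|^\alpha\Big)^{1/\alpha}.$$
For $q\ge\alpha$, and hence for all $q$, it follows that $\|S-s\|_{L^q}\lesssim\sqrt n\le s\sqrt\eta$. This proves the first bound in (9). For the second, use $(1+S/s)^q\lesssim|S/s-1|^{q+4}$ on the indicated event. ∎

## 3 Lower Bounds

**Theorem 3.1.** Let $d\ge2$, and let $\varepsilon$ be sufficiently small in terms of $\alpha$. Suppose that a channel prepares $\rho_\alpha$ to error $\varepsilon$ from $n$ samples, for every $\rho$.

1. If $\alpha>1$, then $n\gtrsim d^2/\varepsilon^{1-1/\alpha}$.
2. If $\varepsilon\ge2^{-d}$, then $n\gtrsim d^{1+1/\alpha}/\varepsilon^{1/\alpha}$ for $\alpha<1$, and $n\gtrsim d^2/\varepsilon^{1/\alpha}$ for $1<\alpha<2$.
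3. If $\alpha$ is not an integer, then $n\gtrsim1/\varepsilon^{1/\alpha}$.
4. If the channel is measure-and-prepare, then $n\gtrsim d^2/\varepsilon$.

Theorems 2.1 and 3.1 imply Theorem 1.1. Part 3 covers the range $\varepsilon<2^{-d}$, where $d<\log_2(1/\varepsilon)$.

### 3.1 A balance identity

Let $\rho=\operatorname{diag}(p)$. Fix $N$ and a pair $(\lambda,i)$ with $w_i>0$, and write
$$y=\ell_i,\qquad P_j=\operatorname{tr}\big[\Pi_{\lambda,i}(|j\rangle\langle j|\otimes\rho^{\otimes N})\big].$$
This pair contributes $h(\lambda,y)P_j$ to the $j$-th diagonal entry of $\Gamma_h(\rho^{\otimes N})$. By covariance, $P_j$ takes a common value $P_B$ on each eigenspace $B$ of $\rho$. We write $p_B$ for the eigenvalue on $B$, and $L(\lambda)$ for the larger of the lengths of the first row and first column.

**Lemma 3.2.** For every eigenspace $B$, there is $\xi\ge0$ such that
$$(y-\xi)P_B=p_B\sum_{j\notin B}\frac{P_j-P_B}{p_j-p_B}.\tag{13}$$
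If $y>0$, one can take $|\xi-\dim B|\le L(\lambda)$, and $P_j=0$ whenever $p_j=0$.

We prove this lemma in Section 3.3.

### 3.2 Main proof

Averaging a channel over unitaries and input permutations does not increase its worst-case error. By Fact 2.2, we may assume that $\Lambda=\Gamma_h$ for some $h\ge0$. Write $Q_B$ for the weight of the output on a subspace $B$. It differs from the weight of $\rho_\alpha$ on $B$ by at most $\varepsilon$.

*Proof of Theorem 3.1(1).* Split $\mathbb C^d=A\oplus B$ with dimensions $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor\ge d/3$. Take $\rho\propto I_A+\kappa I_B$ with $\kappa=\varepsilon^{1/\alpha}$. The target weight on $B$ is at most $\kappa^\alpha$, so $Q_B\le2\varepsilon$.

Since $\xi\ge0$, (13) gives $((1-\kappa)y+\kappa a)P_B\ge\kappa aP_A$. Both $y$ and $a$ are at most $\lambda_1+d$. Every pair $(\lambda,i)$ therefore satisfies
$$bP_B\ge\frac{b\kappa}{\lambda_1+2d}\,(aP_A+bP_B).$$
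Sum with the weights $h$, and use trace preservation and Jensen's inequality. Fact 1.2 gives $\mathbb E\lambda_1\le2n/d+2\sqrt n\le3n/d+d$. Hence
$$2\varepsilon\ge Q_B\ge\frac{b\kappa}{\mathbb E\lambda_1+2d}\ge\frac{\varepsilon^{1/\alpha}}{9(1+n/d^2)}.$$
Rearranging proves the claim. ∎

*Proof of Theorem 3.1(2).* We may assume $\varepsilon\le1/16$, so $d\ge4$. Put
$$r=\lfloor d/4\rfloor,\qquad\theta=\frac{|2^\alpha-2|}4\in(0,\tfrac12),\qquad t=\min\Big\{\frac{cr}n,\frac1{6r}\Big\},\qquad c=\frac{\theta^2\,2^{-8/\theta}}{6e^2}.$$
Choose orthogonal subspaces $A,B,D$ of dimension $r$, and let $W$ be their sum. Consider
$$\rho=2tI_A+tI_B+(1-3rt)\,\omega,$$
where $\omega$ is a state on $W^\perp$. Take $\omega$ pure if $\alpha<1$, and maximally mixed if $\alpha>1$. The target weights on $A,B,D$ are $2^\alpha Q^*,Q^*,0$, where $Q^*=rt^\alpha/F$.

**Reduction to $W$.** Let $\rho'=(2I_A+I_B)/(3r)$, and let $N$ be binomial with parameters $n$ and $3rt$. The compression of the output to $W$ is $\mathbb E_N\Lambda_N(\rho'^{\otimes N})$, where
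$$\Lambda_N(\tau)=I_W\,\Lambda\big(\tau\otimes\omega^{\otimes(n-N)}\big)\,I_W .$$
Each $\Lambda_N$ is completely positive, trace-nonincreasing, permutation-invariant and $U(W)$-covariant. We apply Fact 2.2 and Lemma 3.2 to these maps and to $\rho'$, in dimension $3r$.

**Large diagrams.** Let $k=\lceil\theta r\rceil$. By Fact 1.2, the event $L(\lambda)>\theta r$ requires a monotone subsequence of $k$ letters from $A\oplus B$ among $n$ letters drawn from the spectrum of $\rho$. A union bound, together with $d\le7r$, gives
$$\Pr[L(\lambda)>\theta r]\le2\binom nk\binom{2r+k-1}k(2t)^k\le2\Big(\frac{6e^2nt}{\theta^2r}\Big)^k\le2^{1-8r}\le2^{-d}\le\varepsilon .$$
Since the maps do not increase trace, these diagrams contribute at most $2\varepsilon$ to $|Q_A-2Q_B|$.

**Small diagrams.** Suppose that $L(\lambda)\le\theta r$. If $y>0$, then $P_D=0$, and (13) becomes
$$(y-\xi)P_B=r(P_A-P_B)+rP_B=rP_A .$$
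Here $|y-3r|=|\lambda_i-i|\le\theta r$ and $|\xi-r|\le\theta r$. Thus $|P_A-2P_B|\le2\theta P_B$.

Now let $y=0$. For every $j$, the sum of $P_j$ over all rows $i$ is $\operatorname{tr}(\Pi_\lambda\rho'^{\otimes N})$. For $j\in D$, this whole sum comes from $y=0$. Hence $P_A,P_B\le P_D$, and $|P_A-2P_B|\le2P_D$.

**Conclusion.** Summing over $N$, $\lambda$ and $i$ gives
$$|Q_A-2Q_B|\le2\theta Q_B+2Q_D+2\varepsilon .$$
Comparison with the target weights gives $4\theta Q^*-3\varepsilon\le2\theta(Q^*+\varepsilon)+4\varepsilon$. Therefore $Q^*\le4\varepsilon/\theta$.

If $\alpha<1$, then $F\le1+3rt^\alpha$, so $rt^\alpha\lesssim\varepsilon$ for small $\varepsilon$. If $\alpha>1$, all eigenvalues of $\rho$ are at most $1/r$. Then $F\le r^{1-\alpha}$, so $(rt)^\alpha\lesssim\varepsilon$. In both cases, small $\varepsilon$ excludes $t=1/(6r)$. Substituting $t=cr/n$ gives the two bounds. ∎

*Proof of Theorem 3.1(3).* For $0\le z\le1$, take $\rho\propto\operatorname{diag}(1,z/n,0,\dots,0)$, and let $Q(z)$ be the output weight on the second basis vector. Then $P(z)=n^\alpha(1+z/n)^nQ(z)$ is a polynomial with nonnegative coefficients. With $\beta=\varepsilon n^\alpha$, the error guarantee gives
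$$z^\alpha/2-\beta\le P(z)\le e(z^\alpha+\beta).$$
Let $l=\lfloor\alpha\rfloor$. For $0<z\le1$, comparing monomials gives $P(z)\le z^{-l}P(z^2)+z^{l+1}P(1)$. Hence
$$z^\alpha/2\le e\,(z^{2\alpha-l}+z^{l+1})+\beta\,(1+2ez^{-l}).$$
Both $2\alpha-l$ and $l+1$ exceed $\alpha$. Fixing a sufficiently small $z$ yields $\beta\gtrsim1$. ∎

*Proof of Theorem 3.1(4).* With $A,B,a,b$ as in part 1, take $\rho=I_A/a$, so that $\rho_\alpha=\rho$. Suppose that the channel measures a POVM $\{M_o\}$ and prepares $\sigma_o$. Its output weight on a subspace $V$ is $\operatorname{tr}[J(I_V\otimes\rho^{\otimes n})]$, where $J=\sum_o\sigma_o\otimes M_o\succeq0$.

After averaging, $J$ commutes with $U^{\otimes(n+1)}$ and with input permutations. It is therefore a nonnegative combination of the projectors onto $V_{\lambda+e_k}\otimes\mathrm{Sp}_\lambda$. For each contributing projector, the hook-content formula shows that the fraction of the output lying in $A$ is
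$$\frac{\dim V^{(a)}_{\lambda+e_k}/\dim V^{(a)}_\lambda}{\dim V^{(d)}_{\lambda+e_k}/\dim V^{(d)}_\lambda}=\frac{a+\lambda_k+1-k}{d+\lambda_k+1-k}\le1-\frac b{d+\lambda_1}.$$
The superscripts indicate representations of $U(a)$ and $U(d)$. As in part 1, we conclude that
$$\varepsilon\ge Q_B\ge\frac b{d+\mathbb E\lambda_1}\ge\frac1{9(1+n/d^2)}.\qquad∎$$

### 3.3 Proof of the balance identity

*Proof of Lemma 3.2.* Write $\tau=\rho^{\otimes N}$ and $\Pi=\Pi_{\lambda,i}=\sum_{j,k}|j\rangle\langle k|\otimes\Pi_{jk}$. The projector $\Pi$ commutes with the generator $I\otimes E_{jk}-|k\rangle\langle j|\otimes I$. Taking the $(k,j)$ block gives
$$[E_{jk},\Pi_{kj}]=\Pi_{jj}-\Pi_{kk}.$$
We also have $p_jE_{jk}\tau=p_k\tau E_{jk}$. The number $\zeta_{jk}=\operatorname{tr}(\tau\Pi_{kj}E_{jk})$ therefore satisfies $p_j\zeta_{jk}=p_k(\zeta_{jk}+P_j-P_k)$. Hence
$$\zeta_{jk}=p_k\,\frac{P_j-P_k}{p_j-p_k}\qquad(p_j\ne p_k).$$

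The equation $\Pi X=y\Pi$ gives $yP_k=\sum_j\zeta_{jk}$. Average this over $k\in B$. The terms with $j\notin B$ give the right-hand side of (13). The remaining terms equal
$$\frac1{\dim B}\operatorname{tr}\big[(I_B\otimes\tau)\,\Pi^BX^B\big],$$
where the superscript denotes compression of the reference system to $B$.

Since $\rho$ is scalar on $B$, the operator $X^B$ commutes with $I_B\otimes\tau$. Also $\Pi^B\succeq0$. The last display is therefore $\xi P_B$, where $\xi$ is a convex combination of eigenvalues of $X^B$ on the range of $I_B\otimes\Pi_\lambda$. If $P_B=0$, take $\xi=\dim B$. In either case $\xi\ge0$, which proves (13).

Now suppose that $y>0$. Then $\Pi\preceq X/y$, so $P_j\le Np_j/y$, which vanishes when $p_j=0$. Likewise $\Pi^B\preceq X^B/y$, so the eigenvalue zero has no weight in the convex combination.

By the branching rule, $V_\lambda$ restricts to $U(B)$ as a sum of representations $V_\mu$ with $\mu\subseteq\lambda$. By the Casimir computation for Fact 2.2, applied to $U(B)$, the nonzero eigenvalues of $X^B$ have the form $\dim B+\mu_l-l$ with $\mu_l\ge1$. Since $|\mu_l-l|\le L(\lambda)$, the bound on $\xi$ follows. ∎
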